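\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Cf}{C_f^{\otimes}}
\newcommand{\Lmax}{L_{\max}}

\title{A Short Convergence Proof for Decentralized Learning of\\
Personalized Models and Collaboration Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two convergence theorems of Zantedeschi, Bellet and Tommasi
for learning personalized models and a collaboration graph without a server:
an $O(1/t)$ rate for the models and a linear rate for the graph. We derive both
from one averaging inequality with a one-line proof. In each case we compare
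the update, on the block of variables that was drawn, with a short move toward
a minimizer, and only then take an expectation. Overlapping blocks and
block-dependent step sizes then need no separate treatment. The argument uses
no proximal reformulation, full-dimensional auxiliary step, enumeration of
blocks or duality gap, and it quotes no earlier convergence result. It gives
the same contraction factor for the graph and smaller constants for the models.
\end{abstract}

\section{INTRODUCTION}

When data stays on personal devices, each user has few examples to learn from
and can gain from working with peers who face a similar task. Who these peers
are is rarely known in advance. \citet{zbt} address this by learning the
personal models together with a weighted \emph{collaboration graph}. Their
method alternates between two peer-to-peer algorithms: Frank-Wolfe boosting of
the models, and projected gradient updates of small random sets of edges.

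Each algorithm comes with a convergence theorem, and the two theorems have
separate proofs. The first goes through the duality gap and refers to
\citet{lj} for its last step. The second recasts the algorithm as proximal
coordinate descent and counts overlapping blocks in order to reassemble their
updates into a step on all edges at once. It then bounds a surrogate function
at that step.

In this work, we prove both theorems by a single argument. An update minimizes
a linear or quadratic function of the selected variables, so we may bound its
effect by substituting any admissible move. We substitute a fixed fraction of
the move toward a minimizer. Each coordinate of this move is determined before
the block is drawn. Its average effect therefore depends only on the
probability that a coordinate is selected, and convexity relates this average
to the current error.

Our contributions are the following. (1) We reduce the proof of the linear rate
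for graph learning to one substitution in a scalar parabola and one use of
strong convexity. This removes a whole stage from the shortest proofs we know.
(2) We obtain the rate for the models from the same averaging inequality.
(3) We bound the curvature of the boosting objective by computing one second
derivative, which replaces a matrix norm in the original bound by the largest
entry of the matrix.

\section{RELATED WORK}

\textbf{Randomized coordinate descent.}
The proof of the graph rate by \citet{zbt} adapts that of \citet{wright}, which
follows \citet{rt14}. These proofs have two stages. The first averages over the
block and arrives at the minimum of a full-dimensional surrogate. The second
bounds this minimum; in \citet{zbt} it uses strong convexity twice, in tangent
form and in chord form. The shortest alternative we know is due to
\citet{kns}, for single coordinates. It keeps the first stage and takes the
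outcome of the second as a hypothesis, the proximal Polyak-\L{}ojasiewicz
inequality. That inequality is then derived from strong convexity through a
monotonicity lemma. \citet{lx} use a gradient mapping and a potential function,
and obtain a better contraction factor with a larger prefactor. General random
subsets of coordinates are treated by \citet{rt16} and \citet{sv}, with updates
that are restrictions of one full-dimensional step. The graph updates need not
have this form, since an edge can receive different step sizes in different
blocks. Our proof never forms the full-dimensional minimum, so it has no second
stage and needs no such structure.

\textbf{Block Frank-Wolfe.}
The $O(1/t)$ rate of randomized block Frank-Wolfe is due to \citet{lj}. The
shortest proof we know is that of \citet{zhang}, who combine a descent lemma
for the duality gap with a telescoping sum. We keep their telescoping and
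bypass the gap by comparing directly with a minimizer, as is customary for the
deterministic method \citep{bubeck}. The saving in this part is modest, because
the known argument is already short. For the models, the other gains are a
direct curvature bound and an averaging step shared with the graph.

\textbf{Origin of the ingredients.}
Trial points on the segment toward a minimizer appear in \citet{n13}, and the
fraction we use is the one in the second stage of \citet{wright} and
\citet{zbt}. The closest precedent for making the comparison \emph{before}
averaging is the analysis of dual coordinate ascent by \citet{ssz}, where one
coordinate moves toward a target built from the primal iterate. The expectation
in our Lemma~\ref{lem:avg} is the standard identity for uniform samplings
\citep{rt16}. The bound on the second derivative of log-sum-exp is also
classical \citep[see][]{n05}. What we contribute is the arrangement of these
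ideas into a shorter proof.

\section{PROBLEM SETTING AND NOTATIONS}

We use the setting of \citet{zbt}. There are $K\ge2$ users. User $k$ has a model
$\alpha_k\in\R^n$, a local loss $\mathcal{L}_k$ and a confidence $c_k\ge0$. A
graph is a vector $w\in\cW=\R_+^{K(K-1)/2}$ indexed by the unordered pairs of
users, which we call edges. Its degrees are $d_k(w)=\sum_{l\ne k}w_{k,l}$.

\textbf{Objective function.}
For $\mu_1,\mu_2\ge0$ and a smooth convex regularizer $g$, let
\begin{equation}\label{eq:J}
J(\alpha,w)=\sum_{k=1}^K d_k(w)c_k\mathcal{L}_k(\alpha_k)
+\frac{\mu_1}{2}\sum_{k<l}w_{k,l}\|\alpha_k-\alpha_l\|^2+\mu_2g(w),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Each algorithm minimizes $J$ in one
argument while the other is fixed.

\textbf{Conventions.}
Starting points are deterministic, and the random draws of each iteration are
independent of the past. A differentiable function $F$ is $\sigma$-strongly
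convex on a convex set $\mathcal{D}$ if
\begin{equation}\label{eq:sc}
(y-x)^\top\nabla F(x)+\frac{\sigma}{2}\|y-x\|^2\le F(y)-F(x)
\qquad\text{for all }x,y\in\mathcal{D}.
\end{equation}
The case $\sigma=0$ is ordinary convexity.

\textbf{Outline.}
Section~\ref{sec:models} states the result for the models and
Section~\ref{sec:graph} the result for the graph. The complete proofs are in
Sections~\ref{app:avg}--\ref{app:graph} of the supplementary material.

\section{DECENTRALIZED BOOSTING OF THE MODELS}
\label{sec:models}

Fix $w\in\cW$. Let $A_k\in\R^{m_k\times n}$ hold the margins of the $n$ base
predictors on the $m_k$ examples of user $k$, and set
\[
\mathcal{L}_k(\alpha_k)=\log\sum_{i=1}^{m_k}e^{-[A_k\alpha_k]_i},
\qquad
\cM_k=\{\alpha_k\in\R^n:\|\alpha_k\|_1\le\beta\}.
\]
The function $f(\alpha)=J(\alpha,w)$ is smooth and convex. Let $\alpha^*$
minimize it over the compact set $\cM=\cM_1\times\dots\times\cM_K$. We write
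$\nabla_kf$ for the gradient with respect to $\alpha_k$, and $v_{[k]}$ for the
vector equal to $v\in\R^n$ in block $k$ and to zero elsewhere.

\subsection{Decentralized Algorithm}

Start from $\alpha^{(0)}\in\cM$. At iteration $t\ge1$, a uniformly random user
$k$ sets
\[
\alpha_k^{(t)}=(1-\gamma)\alpha_k^{(t-1)}+\gamma s,
\qquad
s\in\argmin_{s'\in\cM_k}\,s'^\top\nabla_kf(\alpha^{(t-1)}),
\qquad
\gamma=\frac{2K}{t+2K}.
\]
The other models are unchanged.

\subsection{Convergence Analysis}

The rate involves the curvature constant $\Cf=\sum_kC_f^k$ of \citet{lj}. Here
$C_f^k$ is the least constant such that, for all $\alpha\in\cM$, $s\in\cM_k$
and $\gamma\in(0,1]$,
\begin{equation}\label{eq:curv}
f\big(\alpha+\gamma(s-\alpha_k)_{[k]}\big)-f(\alpha)
\le\gamma(s-\alpha_k)^\top\nabla_kf(\alpha)+\frac{\gamma^2}{2}C_f^k.
\end{equation}
The proof replaces $s$ by $\alpha_k^*$ on the right-hand side and averages
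over $k$.

\begin{theorem}\label{thm:models}
Let $p_t=\E[f(\alpha^{(t)})]-f(\alpha^*)$ and $a_k=\max_{i,j}|[A_k]_{i,j}|$.
For all $t\ge0$,
\[
p_t\le\frac{2K\max(\Cf,p_0)}{t+2K},
\qquad\text{and}\qquad
\Cf\le4\beta^2\sum_{k=1}^Kd_k(w)\,(c_ka_k^2+\mu_1).
\]
In particular, $p_t\le\varepsilon$ for every
$t\ge\lfloor2K\max(\Cf,p_0)/\varepsilon\rfloor$.
\end{theorem}

This implies Theorem~1 of \citet{zbt}, which allows $6K(\Cf+p_0)/\varepsilon$
iterations and has a norm $\|A_k\|$ in place of $a_k$. Indeed, $a_k$ is at most
every induced or entrywise $\ell_p$ norm of $A_k$. For predictors with values
in $\{-1,1\}$ we have $a_k=1$, whereas the induced $\ell_1$ norm is $m_k$. The
leading constant $2K$ is already in the primal bound of \citet{lj}.

\section{DECENTRALIZED LEARNING OF THE GRAPH}
\label{sec:graph}

Now fix $\alpha$, and let $h(w)=J(\alpha,w)$ and $h^*=\inf_{\cW}h$. The losses
may be arbitrary. \citet{zbt} take $g$ to be separable over weights and degrees
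so that updates can be computed locally; the proof does not need this.

\textbf{Decentralized algorithm.}
Fix $\kappa\in\{1,\dots,K-1\}$ and start from $w^{(0)}\in\cW$. At each
iteration, a uniformly random user draws a uniformly random set of $\kappa$
other users. Let $B$ be the set of the $\kappa$ edges joining this user to
them. The update is
\begin{equation}\label{eq:update}
w_e^{(t+1)}=\max\Big(0,\;w_e^{(t)}-\frac{1}{L_B}\partial_eh(w^{(t)})\Big)
\qquad\text{for }e\in B,
\end{equation}
and the other weights are unchanged. Here $L_B>0$ is a Lipschitz constant of
$(\partial_eh)_{e\in B}$ over pairs of points of $\cW$ that differ only on $B$.
We set $\Lmax=\max_BL_B$.

\textbf{Convergence.}
Each selected weight moves to the minimum of a parabola on a half-line. The
proof evaluates this parabola instead at a fraction $\sigma/\Lmax$ of the way
to the optimal weight, and averages over $B$.

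\begin{theorem}\label{thm:graph}
Suppose that $h$ is $\sigma$-strongly convex on $\cW$ with $\sigma>0$. For all
$T\ge1$,
\[
\E[h(w^{(T)})-h^*]\le\rho^T\big(h(w^{(0)})-h^*\big),
\qquad
\rho=1-\frac{2\kappa\sigma}{K(K-1)\Lmax}.
\]
\end{theorem}

This is Theorem~2 of \citet{zbt}, with $\sigma$ understood as follows.

\begin{remark}[Meaning of $\sigma$, and tightness]
The original statement calls $\sigma$ the modulus of $g$, while its proof and
its application use the modulus of $h$, as we do. Since $h-\mu_2g$ is linear,
the two differ by the factor $\mu_2$. For $\mu_2\ge1$, the literal statement
follows from Theorem~\ref{thm:graph}. For $0<\mu_2<1$, it is false. To see
this, take $g(w)=\|w\|^2/2$, $L_B=\mu_2$ and a nonoptimal $w^{(0)}$. Then $h$
is a sum over edges, and \eqref{eq:update} sends each selected weight to its
optimal value. Each edge is selected with probability $q=2\kappa/(K(K-1))$, so
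the expected error is exactly $(1-q)^T(h(w^{(0)})-h^*)$. This is equality in
Theorem~\ref{thm:graph} with $\sigma=\mu_2$, and it contradicts the bound with
$\sigma=1$ at $T=1$.
\end{remark}

\section{FUTURE WORK}

Like the original theorems, our results concern one subproblem at a time and
assume that the active user has current information. It would be useful to know
whether the same comparison gives a short analysis with delayed messages. A
rate for the whole alternating scheme would require another idea, since $J$ is
not jointly convex.

\newpage
\appendix
\section*{SUPPLEMENTARY MATERIAL}

Section~\ref{app:avg} gives the averaging inequality, and
Sections~\ref{app:models} and~\ref{app:graph} deduce the two theorems from it.
Section~\ref{app:extra} covers two side statements of \citet{zbt} and is not
needed for either theorem.

\section{AVERAGING OVER THE BLOCK}
\label{app:avg}

\begin{lemma}\label{lem:avg}
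Let $F$ satisfy \eqref{eq:sc} with $\sigma\ge0$. Fix $x,x^*\in\mathcal{D}$ and
let $u=x^*-x$. If a random set $B$ contains each coordinate with probability
$q$, then
\[
\E\sum_{i\in B}\Big(u_i\,\partial_iF(x)+\frac{\sigma}{2}u_i^2\Big)
\le-q\big(F(x)-F(x^*)\big).
\]
\end{lemma}

\begin{proof}
The left-hand side equals
$q\big(u^\top\nabla F(x)+\frac{\sigma}{2}\|u\|^2\big)$. Apply \eqref{eq:sc}.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:models}}
\label{app:models}

\subsection{Curvature Bound}

Fix $\alpha\in\cM$ and $s\in\cM_k$. Let $v=s-\alpha_k$ and $z=A_kv$, so that
$\|v\|\le\|v\|_1\le2\beta$ and $|z_i|\le2\beta a_k$. The function
$\varphi(\gamma)=f(\alpha+\gamma v_{[k]})$ satisfies
\[
\varphi''(\gamma)
=d_k(w)\Big(c_k\Big[\sum_i\eta_iz_i^2-\Big(\sum_i\eta_iz_i\Big)^2\Big]
+\mu_1\|v\|^2\Big)
\le4\beta^2d_k(w)(c_ka_k^2+\mu_1),
\]
where $\eta$ is the probability vector with
$\eta_i\propto e^{-[A_k\alpha_k]_i-\gamma z_i}$. By Taylor's formula, the
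right-hand side is an upper bound on $C_f^k$. Summing over $k$ gives the bound
on $\Cf$.

\subsection{Convergence Analysis}

Condition on $\alpha=\alpha^{(t-1)}$. By \eqref{eq:curv} and the choice of $s$,
\[
f(\alpha^{(t)})-f(\alpha)
\le\gamma(\alpha_k^*-\alpha_k)^\top\nabla_kf(\alpha)+\frac{\gamma^2}{2}C_f^k.
\]
Apply Lemma~\ref{lem:avg} with $\sigma=0$, $q=1/K$ and $B$ the coordinates of
user $k$. Averaging also over $\alpha$ gives
\begin{equation}\label{eq:rec}
p_t\le\Big(1-\frac{\gamma}{K}\Big)p_{t-1}+\frac{\gamma^2}{2K}\Cf.
\end{equation}
Let $\tau=t+2K$, so that $\gamma=2K/\tau$.\footnote{The supplement of
\citet{zbt} starts the step sizes one index earlier than their main text, at
$\gamma=1$. The same argument with $\tau=t-1+2K$ then gives
$p_t\le2K\max(\Cf,p_0)/\tau$ and the same iteration count.}
Since $\tau(\tau-2)\le(\tau-1)^2$ and $p_{t-1}\ge0$, we get
$\tau^2p_t\le(\tau-1)^2p_{t-1}+2K\Cf$. This telescopes to
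\[
\tau^2p_t\le4K^2p_0+2Kt\,\Cf\le2K\tau\max(\Cf,p_0).
\]
Dividing by $\tau^2$ completes the proof.\qed

\section{PROOF OF THEOREM~\ref{thm:graph}}
\label{app:graph}

Condition on $w=w^{(t)}$. Let $w^*$ be the minimizer of $h$ on $\cW$, and set
$u=w^*-w$ and $\theta=\sigma/\Lmax$. If $z$ is supported on $B$ and
$w+z\in\cW$, integrating the Lipschitz bound along the segment gives
\begin{equation}\label{eq:smooth}
h(w+z)-h(w)\le\sum_{e\in B}\Big(z_e\,\partial_eh(w)+\frac{L_B}{2}z_e^2\Big).
\end{equation}
Comparing with \eqref{eq:sc} shows that $\sigma\le L_B$, so $\theta\le1$.

The update \eqref{eq:update} takes $z_e=\max(-w_e,-\partial_eh(w)/L_B)$, which
minimizes the $e$-th term of \eqref{eq:smooth} over $z_e\ge-w_e$. This
half-line contains $0$ and $u_e$, hence also $\theta u_e$. Since
$L_B\theta\le\sigma$,
\begin{equation}\label{eq:compare}
h(w^{(t+1)})-h(w)
\le\sum_{e\in B}\Big(\theta u_e\,\partial_eh(w)+\frac{L_B}{2}\theta^2u_e^2\Big)
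\le\theta\sum_{e\in B}\Big(u_e\,\partial_eh(w)+\frac{\sigma}{2}u_e^2\Big).
\end{equation}
An edge belongs to $B$ when one of its two endpoints is active and draws the
other, which has probability $q=\frac{2}{K}\cdot\frac{\kappa}{K-1}$.
Lemma~\ref{lem:avg} therefore yields
\[
\E[h(w^{(t+1)})\mid w]-h^*\le(1-q\theta)\big(h(w)-h^*\big).
\]
As $1-q\theta=\rho\ge0$, taking expectations and iterating completes the
proof.\qed

\section{OTHER STATEMENTS ON GRAPH LEARNING}
\label{app:extra}

\textbf{Smoothness and strong convexity.}
\citet{zbt} apply their Theorem~2 to
$g(w)=\lambda\|w\|^2-\sum_k\log(d_k(w)+\delta)$ with $\lambda,\delta>0$. Their
constants can be read from the Hessian. Each $d_k$ is linear, so for $w\in\cW$
and any $z$,
\[
z^\top\nabla^2h(w)z
=\mu_2\Big(2\lambda\|z\|^2+\sum_k\frac{d_k(z)^2}{(d_k(w)+\delta)^2}\Big).
\]
If $z$ is supported on $B$, which is a star with $\kappa$ edges, then
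$\sum_kd_k(z)^2=(\sum_ez_e)^2+\|z\|^2\le(\kappa+1)\|z\|^2$. We may thus take
$\sigma=2\mu_2\lambda$ and $L_B=\mu_2(2\lambda+(\kappa+1)/\delta^2)$.

\textbf{Convex regularizers.}
A footnote of \citet{zbt} announces an $O(1/T)$ rate without strong convexity.
We prove it under the assumption that every $w\in\cW$ with $h(w)\le h(w^{(0)})$
is within distance $R$ of a minimizer. The first inequality in
\eqref{eq:compare} holds for every $\theta\in[0,1]$ and every minimizer $w^*$.
With $\theta=0$ it shows that $h$ never increases, so at each iteration we can
choose $w^*$ with $\|u\|\le R$ before $B$ is drawn. Writing
$r_t=\E[h(w^{(t)})]-h^*$, Lemma~\ref{lem:avg} with $\sigma=0$ gives
\[
r_t\le(1-q\theta)r_{t-1}+\frac{q\theta^2}{2}\Lmax R^2.
\]
For $\theta=2/(qt+2)$, this is \eqref{eq:rec} with $1/q$ in place of $K$ and
$\Lmax R^2$ in place of $\Cf$. Hence $r_T\le2\max(\Lmax R^2,r_0)/(qT+2)$.

\end{document}
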